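\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RCC}{\mathrm{RCC}_8}
\newcommand{\RCA}{\mathrm{RCA}_8}
\newcommand{\Tn}{\mathrm{TRCC}_8^{\mathrm n}}
\newcommand{\Td}{\mathrm{TRCC}_8^{\mathrm d}}
\newcommand{\HH}{\mathcal H_8}
\newcommand{\QH}{\mathcal Q_8}
\newcommand{\CH}{\mathcal C_8}
\newcommand{\DD}{\mathcal D_8}
\newcommand{\PH}{\mathcal P_8}
\newcommand{\cS}{\mathcal S}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathtt E}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\dc}{\mathrm{DC}}
\newcommand{\ec}{\mathrm{EC}}
\newcommand{\po}{\mathrm{PO}}
\newcommand{\eq}{\mathrm{EQ}}
\newcommand{\tpp}{\mathrm{TPP}}
\newcommand{\ntpp}{\mathrm{NTPP}}
\newcommand{\tppi}{\overline{\mathrm{TPP}}}
\newcommand{\ntppi}{\overline{\mathrm{NTPP}}}
\newcommand{\dr}{\mathrm{DR}}
\newcommand{\pp}{\mathrm{PP}}
\newcommand{\tp}{\mathrm{TP}}
\newcommand{\rP}{\mathrm P}
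\newcommand{\rC}{\mathrm C}
\newcommand{\rO}{\mathrm O}
\newcommand{\sP}{\mathsf P}
\newcommand{\sI}{\mathsf I}
\newcommand{\sO}{\mathsf O}
\newcommand{\sC}{\mathsf C}
\newcommand{\up}{\mathop{\uparrow}}
\newcommand{\down}{\mathop{\downarrow}}
\newcommand{\rel}[3]{#1\mathrel{#2}#3}

\begin{document}
\title{The Tractable Subalgebras of\\ Topological Temporal Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We classify the complexity of the subalgebras of temporal sequences over $\RCC$, that is, of the subclasses containing all basic relations. We first show that every algebraically closed scenario is realized by compact regions of $\mathbb R^n$ evolving continuously for the dual-Hausdorff distance, provided that $n\geq2$. This completeness property was an open hypothesis of the known tractability results. Our classification holds for these regions, and for any other semantics that is correct and complete.

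For sequences at two or more neighboring instants, every subalgebra is $\NP$-complete. For sequences on a partition of time into $l$ instants and $l$ intervals, every subalgebra is either decided by the algebraic closure or $\NP$-complete. Unless $\mathrm P=\NP$, the maximal tractable subalgebras are exactly the $3^l$ found by Cohen-Solal when $l\geq2$. When $l=1$ there is exactly one more, which is new.
\end{abstract}

\section{Introduction}

A planner that moves or deforms regions often knows only which of them must touch, overlap or contain one another at each stage. Such knowledge forms a \emph{topological temporal sequence}: a list of $m$ constraint networks over the calculus $\RCC$, linked by the requirement that change be continuous. Two semantics have been studied. In $\Tn$, the networks describe neighboring instants, with no intermediary relation between them. In $\Td$, they describe a partition of time into $l$ instants and $l$ open intervals, so that $m=2l$.

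Classical $\RCC$ has three maximal tractable subalgebras, $\HH$, $\QH$ and $\CH$~\cite{renz1999}. The main theorem of Cohen-Solal~\cite{cs2020} states that the algebraic closure decides satisfiability in $\Td$ if each instant is restricted to $\HH$ and each interval to one of $\HH$, $\QH$, $\CH$. That theorem assumes \emph{completeness}: every algebraically closed scenario must be realizable by evolving regions. Three questions are left open in~\cite{cs2020}. Does any space of regions satisfy this assumption? Where does tractability end? Does $\Tn$ have a polynomial Cartesian subalgebra, necessarily solved by another algorithm when $m\geq4$?

We answer the first and the third question, and we answer the second for all subalgebras.
\begin{itemize}
\item Both formalisms are complete for the compact regions of $\mathbb R^n$ with the dual-Hausdorff distance, for every $n\geq2$ (Theorem~\ref{thm:complete}). This is false for $n=1$.
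\item Under any correct and complete semantics, every subalgebra of $\Tn$ is $\NP$-complete as soon as $m\geq2$ (Theorem~\ref{thm:neighbor}).
\item Under any correct and complete semantics, every subalgebra of $\Td$ is algebraically tractable or $\NP$-complete, and we list the tractable cases (Theorem~\ref{thm:main}, our main result). The list consists of the subalgebras of~\cite{cs2020} and, for $m=2$ only, of a new subalgebra $\CH\times\DD$.
\end{itemize}
Thus, for compact regions in dimension at least two, a conditional sufficient criterion is replaced by an unconditional dichotomy.

Section~\ref{sec:background} reviews earlier work and fixes the definitions. Section~\ref{sec:complete} is devoted to completeness, Section~\ref{sec:neighbor} to neighboring instants, and Section~\ref{sec:partition} to partitions of time.

\section{Background}\label{sec:background}

\subsection{Related Work}

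Westphal et al.~\cite{westphal2013} showed that continuity makes temporal sequences over the point algebra $\NP$-complete. In their setting, two points cannot exchange their order without being equal at one of the instants. Our reductions exploit the same phenomenon for inclusion. Hardness is also known for $\RCC$ when the temporal order is itself uncertain~\cite{gerevini2002,sioutis2015}, which is not the case here.

Topological sequences were studied in~\cite{cbn2017b} within the framework of multi-algebras \cite{cbn2017a,cbn2026}. The closest work to ours is~\cite{cs2020}. Besides the theorem quoted above, it shows that the algebraic closure decides no Cartesian subalgebra of $\Tn$ for $m\geq4$. It contains no hardness result. More recently, tractable subalgebras have been found for \emph{constant-size} regions at neighboring instants~\cite{cs2026}. These regions have a different transition graph, and completeness is again assumed.

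The transitions available to a single pair of regions are described by Galton's dominance graph~\cite{galton2000}. Davis~\cite{davis2001} determined how they depend on the metric, and the correctness half of Theorem~\ref{thm:complete} is due to him. Simultaneous transitions of several entities were considered by Ragni and W\"olfl~\cite{ragni2005}. Static scenarios can be realized by giving each pair of variables its own witness, as in the canonical models of Renz~\cite{renz2002}. We start from this idea and make the witnesses move.

\subsection{Region Connection Calculus $\RCC$}\label{sec:rcc}

A \emph{region} is a non-empty regular closed set. Two regions satisfy exactly one of eight \emph{basic relations}~\cite{randell1992}: they are disjoint ($\dc$), they meet but have disjoint interiors ($\ec$), they are equal ($\eq$), the first is a proper part of the second and lies in its interior ($\ntpp$) or does not ($\tpp$), one of the converses $\ntppi$, $\tppi$ holds, or they partially overlap ($\po$). The algebra $\RCA$ consists of the unions of basic relations, and $\B$ is the universal relation. The \emph{weak composition} $r\circ r'$ is the union of the basic relations that can hold between $x$ and $z$ when $\rel xry$ and $\rel y{r'}z$ (see the table in~\cite{li2003}). We abbreviate
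\[
\begin{gathered}
\dr=\dc\cup\ec,\qquad \rO=\B\setminus\dr,\qquad \rC=\B\setminus\dc,\\
\pp=\tpp\cup\ntpp,\qquad \rP=\pp\cup\eq,\qquad \tp=\tpp\cup\eq .
\end{gathered}
\]

Call $r$ \emph{gapped} if $\ntpp\cup\eq\subseteq r$ and $\tpp\nsubseteq r$. The set $\PH$ is obtained from $\RCA$ by removing the relations that meet both $\pp$ and $\overline\pp$ without containing $\po$, and by removing $\ec\cup\ntpp\cup\eq$, $\dr\cup\ntpp\cup\eq$ and their converses. Then
\begin{align*}
\HH&=\{r\in\PH\mid \text{neither $r$ nor $\overline r$ is gapped}\},\\
\QH&=\{r\in\PH\mid \text{if $\eq\subseteq r$ and $r$ meets $\pp\cup\overline\pp$, then $\po\subseteq r$}\},\\
\CH&=\{r\in\PH\mid \text{if $\ec\subseteq r$ and $r$ meets $\rP\cup\overline\rP$, then $\po\subseteq r$}\}.
\end{align*}
These three sets are pairwise incomparable. Each is closed under intersection, composition and converse.

A \emph{classical network} $N$ on a finite set of variables $\E$ assigns a relation $N^{xy}=\overline{N^{yx}}$ to each pair of distinct variables. By convention $N^{xx}=\eq$. It is a \emph{scenario} if all its relations are basic, and it is \emph{algebraically closed} if $N^{xz}\subseteq N^{xy}\circ N^{yz}$ for all $x,y,z$.

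\begin{proposition}[Renz~\cite{renz1999}]\label{prop:renz}
Let $\Gamma\subseteq\RCA$ contain $\B$ and the basic relations. If $\Gamma$ is included in none of $\HH$, $\QH$, $\CH$, then the satisfiability of classical networks over $\Gamma$ is $\NP$-complete.
\end{proposition}

We handle scenarios through Horn rules, in the spirit of~\cite{renznebel1999}. For a scenario $S$, let $\sI_S\subseteq\sP_S\subseteq\sO_S\subseteq\sC_S$ be the sets of pairs $(x,y)$ such that $S^{xy}$ is included in $\ntpp$, $\rP$, $\rO$, $\rC$ respectively. These sets determine $S$. Write ``$;$'' for the composition of binary relations on $\E$. We call $S$ \emph{coherent} if
\begin{align}
\sP_S;\sP_S&\subseteq\sP_S, & \sP_S;\sI_S&\subseteq\sI_S, & \sI_S;\sP_S&\subseteq\sI_S,\label{eq:r1}\\
\sO_S;\sP_S&\subseteq\sO_S, & \sC_S;\sP_S&\subseteq\sC_S, & \sC_S;\sI_S&\subseteq\sO_S.\label{eq:r2}
\end{align}
The instances of these rules with a repeated variable hold in every scenario. The rules are true of any three regions, so algebraically closed scenarios are coherent. Conversely, coherent scenarios are satisfiable, hence algebraically closed. This is classical, and it also follows from Proposition~\ref{prop:path}, whose proof uses only the rules.

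\subsection{Semantics of Continuously Evolving Regions}

An evolving region is a continuous map from a time interval to a \emph{topological region space}, that is, a set of regions endowed with a topology. Let $F^*$ denote the closure of the complement of $F$, and let $d_H$ be the Hausdorff distance. We write $\Reg_n$ for the space of compact regions of $\mathbb R^n$, not necessarily connected, with the \emph{dual-Hausdorff distance}~\cite{davis2001}
\[
\max\bigl(d_H(F,G),\,d_H(F^*,G^*)\bigr).
\]

The operator $\up$ commutes with union and converse, and is given by
\[
\begin{gathered}
\up\dc=\dr,\qquad \up\ec=\ec,\qquad \up\po=\ec\cup\po\cup\tpp\cup\tppi\cup\eq,\\
\up\tpp=\tp,\qquad \up\ntpp=\rP,\qquad \up\eq=\eq .
\end{gathered}
\]
A basic relation $b$ \emph{dominates} $b'$ if $b\subseteq\up b'$. We write $\down r$ for the union of the basic relations dominated by some $b\subseteq r$. Two basic relations are \emph{neighbors} if one of them dominates the other. For scenarios, $T\vdash S$ means that $T^{xy}$ dominates $S^{xy}$ for all $x,y$. By inspection of $\up$, this is equivalent to
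\begin{equation}\label{eq:dom}
\sP_S\subseteq\sP_T,\qquad \sC_S\subseteq\sC_T,\qquad \sI_T\subseteq\sI_S,\qquad \sO_T\subseteq\sO_S .
\end{equation}

\subsection{Topological Sequences}

\subsubsection{Relations and Networks}
We follow~\cite{cs2020}. In both formalisms, a relation is a tuple $R\in\RCA^m$, and it is \emph{basic} if all its components are. Intersection, composition, converse and inclusion are componentwise. We identify every tuple having an empty component with $(\varnothing,\dots,\varnothing)$.

In $\Td$, we have $m=2l$ and instants $t_0<\dots<t_l$. Two regions evolving on $[t_0,t_l[$ satisfy $R$ if, for $0\leq i<l$, they satisfy $R_{2i+1}$ at $t_i$ and one fixed basic relation of $R_{2i+2}$ throughout $]t_i,t_{i+1}[$. Odd indices are thus instants, and even indices are intervals.

In $\Tn$, we have instants $t_1<\dots<t_m$. Two regions evolving on $[t_1,t_m]$ satisfy $R$ if they satisfy $R_i$ at each $t_i$ and have no intermediary relation. The latter means that, for each $i<m$, there are $\tau\in[t_i,t_{i+1}]$ and basic relations $b,b'$ such that $b$ holds on $[t_i,\tau[$, $b'$ holds on $]\tau,t_{i+1}]$, and $b\cup b'$ holds at $\tau$.

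Networks and scenarios over $\RCA^m$ are defined as in the classical case. The \emph{slice} $N_i$ of a network $N$ is the classical network formed by the $i$-th components. The \emph{algebraic closure} refines $N$, in polynomial time, to the largest network $M\subseteq N$ whose slices are algebraically closed and which satisfies the following \emph{projection} conditions whenever $|i-j|=1$:
\begin{itemize}
\item in $\Td$, $M_j^{xy}\subseteq\up M_i^{xy}$ if $i$ is even, and $M_j^{xy}\subseteq\down M_i^{xy}$ if $i$ is odd;
\item in $\Tn$, $M_j^{xy}\subseteq\up M_i^{xy}\cup\down M_i^{xy}$.
\end{itemize}
An algebraically closed scenario is therefore a list of coherent classical scenarios. In $\Td$, each odd slice dominates the adjacent slices. In $\Tn$, consecutive slices give neighboring relations to each pair.

\subsubsection{Satisfiability}
A network is \emph{satisfiable} if some evolving regions satisfy all its relations. It is \emph{weakly satisfiable} if it contains an algebraically closed scenario. Weak satisfiability is clearly in $\NP$. For a given region space, the formalism is \emph{correct} (a \emph{sequential formalism} in~\cite{cs2020}) if its reasoning operators remove no solution, so that every solution induces an algebraically closed scenario. It is \emph{complete} if every algebraically closed scenario is satisfiable. When it is both, the two notions of satisfiability coincide.

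\subsubsection{Tractable Subalgebras}
A \emph{subalgebra} is a set $\cS\subseteq\RCA^m$ that contains all basic relations and is closed under intersection, composition and converse. Its slices are $\cS_i=\{R_i\mid R\in\cS\}$. It is \emph{algebraically tractable} if every network over $\cS$ whose algebraic closure has no empty relation is satisfiable.

\begin{proposition}[Cohen-Solal~{\cite[Theorem 1]{cs2020}}]\label{prop:cs}
If $\Td$ is correct and complete, then $\HH\times\mathcal X_1\times\dots\times\HH\times\mathcal X_l$ is algebraically tractable for all $\mathcal X_1,\dots,\mathcal X_l\in\{\HH,\QH,\CH\}$.
\end{proposition}

We do not need to assume that subalgebras are Cartesian.

\begin{lemma}\label{lem:cartesian}
Every subalgebra satisfies $\cS=\cS_1\times\dots\times\cS_m$, and each $\cS_i$ contains $\B$ and the basic relations.
\end{lemma}

\begin{proof}
Let $\langle r\rangle_i$ be the tuple with $r$ at index $i$ and $\B$ elsewhere. Since $\dc\circ\dc=\B$, the tuples $(\B,\dots,\B)$ and $\langle\eq\rangle_i$ are compositions of basic relations. If $R\in\cS$ is not empty, then $\langle R_i\rangle_i=R\circ\langle\eq\rangle_i\in\cS$. Every non-empty element of the product is an intersection of such tuples. \qed
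\end{proof}

A network over $\cS$ can thus be specified by listing, for each index $i$, some constraints from $\cS_i$. Unlisted constraints are universal.

\section{Completeness of $\Tn$ and $\Td$}\label{sec:complete}

It is not enough to realize each transition separately, since the regions reached by one transition must be those from which the next one starts. We therefore fix one standard solution for each coherent scenario, and connect the standard solutions of $T$ and $S$ whenever $T\vdash S$. Until Theorem~\ref{thm:complete}, we assume $n\geq2$ and, without loss of generality, $|\E|\geq2$. We write $B(c,r)$ for a closed ball.

We begin with a criterion for continuity.

\begin{lemma}\label{lem:balls}
Let $F(t)=\bigcup_j B(c_j(t),r_j(t))$ be a finite non-empty union of balls whose centers and radii are continuous on a compact interval, with $0<r_j(t)<4$. Suppose that, for every $t$ and $p\in\mathbb R^n$, the centers at distance less than $5$ from $p$ are collinear. Then $F$ is a continuous map to $\Reg_n$, and the interior of $F(t)$ is the union of the corresponding open balls.
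\end{lemma}

\begin{proof}
Let $g_t(p)=\min_j(|p-c_j(t)|-r_j(t))$. The set $F(t)=\{g_t\leq0\}$ is the closure of $\{g_t<0\}$, so it is a compact region. Suppose $g_t(p)=0$, and take a line through the centers at distance less than $5$ from $p$. Since $n\geq2$, we can move $p$ slightly away from this line, perpendicularly to it. The distances to these centers increase strictly, and the other centers remain at distance more than $4$. Hence $g_t$ becomes positive. It follows that $F(t)^*=\{g_t\geq0\}$, which gives the statement on the interior.

Let $\Omega$ be a closed ball whose interior contains every $F(t)$. Fix $s$ and $\varepsilon>0$. As $t\to s$, $g_t$ tends to $g_s$ uniformly. Choose a finite subset of $\{g_s<0\}$ that is $\varepsilon$-dense in $F(s)$. It is included in $F(t)$ for $t$ near $s$. Moreover, $g_s$ has a positive lower bound on the points of $\Omega$ at distance at least $\varepsilon$ from $F(s)$, so $F(t)$ avoids these points for $t$ near $s$. Thus $d_H(F(t),F(s))\leq\varepsilon$. The same argument, with $-g_t$ in place of $g_t$, applies to $F(t)^*\cap\Omega$. Outside $\Omega$, the sets $F(t)^*$ all agree. \qed
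\end{proof}

For a coherent scenario $S$, let $h_S(w)=|\{v\mid\sP_S(v,w)\}|/(|\E|+1)$, so that $0<h_S(w)<1$. We define radii and distances by
\[
\rho_S(x,w)=\begin{cases}3+h_S(w)&\text{if }S^{xw}=\ntpp,\\ 3&\text{if }S^{xw}\subseteq\tp,\\ h_S(w)&\text{otherwise,}\end{cases}
\qquad
D_S(x,y)=\begin{cases}8&\text{if }S^{xy}=\dc,\\ 6&\text{if }S^{xy}=\ec,\\ 5&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:radii}
Let $S$ be coherent and $v,w,x,y\in\E$.
\begin{enumerate}
\item If $\sP_S(v,w)$, then $h_S(v)\leq h_S(w)$ and $\rho_S(x,v)\leq\rho_S(x,w)$. Both inequalities are strict if $\sI_S(v,w)$.
\item If $\neg\sO_S(v,w)$, then $\rho_S(x,v)+\rho_S(y,w)\leq D_S(x,y)$. The inequality is strict if $\neg\sC_S(v,w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The claims on $h_S$ hold because $\sP_S$ is a preorder and $\sI_S(v,w)$ excludes $\sP_S(w,v)$. By~\eqref{eq:r1}, $\sP_S(x,v)$ implies $\sP_S(x,w)$, and $\sI_S(x,v)$ implies $\sI_S(x,w)$. This gives the weak inequality on $\rho_S$. Suppose $\sI_S(v,w)$. If $\sP_S(x,v)$, then $\sI_S(x,w)$, and $\rho_S(x,v)\leq3+h_S(v)<\rho_S(x,w)$. Otherwise $\rho_S(x,v)=h_S(v)<h_S(w)\leq\rho_S(x,w)$.

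2. The sum is always less than $8$, and it is less than $5$ unless $\sP_S(x,v)$ and $\sP_S(y,w)$. We may therefore assume $\sC_S(x,y)$, $\sP_S(x,v)$ and $\sP_S(y,w)$. By~\eqref{eq:r2} we get $\sC_S(v,w)$, so only the weak inequality is required. By~\eqref{eq:r2} again, each of $\sO_S(x,y)$, $\sI_S(x,v)$, $\sI_S(y,w)$ would imply $\sO_S(v,w)$. Hence both sides are equal to $6$. \qed
\end{proof}

All centers will lie in the plane of the first two coordinates. Number the unordered pairs of distinct variables $1,2,\dots$, and give the $k$-th pair $\{x,y\}$ the \emph{axis} $\mathbb R\times\{20k\}$. On this axis, place two \emph{sites} $c^S_{xy}$ and $c^S_{yx}$ at abscissas $\pm D_S(x,y)/2$. The choice of signs is fixed independently of $S$. The \emph{standard solution} of $S$ is
\[
F^S_w=\bigcup\bigl\{B(c^S_{xy},\rho_S(x,w))\bigm| x\neq y,\ \sP_S(x,w)\bigr\}\qquad(w\in\E).
\]

\begin{proposition}\label{prop:path}
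Let $T\vdash S$ be coherent scenarios. There are continuous maps $F_w\colon[0,2]\to\Reg_n$, for $w\in\E$, such that $F_w(0)=F^T_w$, $F_w(2)=F^S_w$, and the regions $F_w(t)$ satisfy $S$ for every $t>0$. In particular, taking $T=S$, the regions $F^S_w$ satisfy $S$.
\end{proposition}

\begin{proof}
For $t\in[0,1]$, let $\rho_t=(1-t)\rho_T+t\rho_S$, and interpolate $D_t$ and the sites $c_{xy}(t)$ in the same way. For $t\geq1$, they keep their values at $t=1$. The \emph{arm} $(x,y)$ is the segment of the axis that starts at $c_{xy}(t)$, leads away from $c_{yx}(t)$, and ends at abscissa $\pm20$. Distinct arms are at distance at least $5$. Let
\[
Z=\bigl(\{-20,20\}\times[0,\infty[\bigr)\cup\bigl([-20,20]\times\{0\}\bigr).
\]
This path-connected set contains the outer end of each arm, and it is at distance at least $16$ from all sites.

\smallskip\noindent\emph{First phase.} For $t\in[0,1]$, let
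\[
F_w(t)=\bigcup\bigl\{B(c_{xy}(t),\rho_t(x,w))\bigm| x\neq y,\ \sP_T(x,w)\bigr\}.
\]
Then $F_w(0)=F^T_w$. As $\sP_S\subseteq\sP_T$, the region $F_w(1)$ consists of $F^S_w$ and of the surplus balls $B(c^S_{xy},h_S(w))$ with $(x,w)\in\sP_T\setminus\sP_S$.

\smallskip\noindent\emph{Second phase.} We carry the surplus balls away. For each $(x,z)\in\sP_T\setminus\sP_S$ and each $y\neq x$, a point $p_{xyz}(t)$ travels from $c^S_{xy}$ along the arm $(x,y)$, then within $Z$, and then along the arm $(z,x)$ to $c^S_{zx}$. These points travel one at a time during $[1,2]$. Let
\[
F_w(t)=F^S_w\cup\bigcup\bigl\{B(p_{xyz}(t),h_S(w))\bigm| \sP_S(z,w)\bigr\}.
\]
We call the balls of this last union \emph{carried}, and all the other balls of either phase \emph{main}. A carried ball of $F_w$ has $\sP_T(x,z)$ and $\sP_T(z,w)$, hence $\sP_T(x,w)$. At $t=1$ it is therefore included in the ball $B(c^S_{xy},\rho_S(x,w))$ of the first phase. Conversely, each surplus ball is a carried ball with $z=w$. So the two definitions of $F_w(1)$ agree. At $t=2$, a carried ball is included in $B(c^S_{zx},\rho_S(z,w))$, so $F_w(2)=F^S_w$.

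At any time, two distinct centers lie on a common axis or are at distance at least $16$. Hence Lemma~\ref{lem:balls} applies to each phase, and $F_w$ is continuous. It remains to fix $t>0$ and $v\neq w$, and to check the relation between $F_v(t)$ and $F_w(t)$. We use~\eqref{eq:dom} throughout.

\smallskip\noindent\emph{Required inclusions.} Suppose $\sP_S(v,w)$, so that also $\sP_T(v,w)$. By transitivity and Lemma~\ref{lem:radii}, each ball of $F_v(t)$ is concentric with a ball of $F_w(t)$ that is at least as large. If $\sI_S(v,w)$, that ball is strictly larger, because $t>0$. So $F_v(t)$ is included in $F_w(t)$, and in its interior if $\sI_S(v,w)$.

\smallskip\noindent\emph{Forbidden inclusions.} Let $q=c_{vw}(t)+(0,3)$. Since $\rho_t(v,v)=3$, we have $q\in F_v(t)$. The point $q$ is at distance at least $3$ from the axes and from $Z$, and at least $5$ from the other sites. So the only ball of $F_w(t)$ that can contain $q$ is the main ball $B(c_{vw}(t),\rho_t(v,w))$, if it is present. If $\neg\sI_S(v,w)$, then $\neg\sI_T(v,w)$ and $\rho_t(v,w)\leq3$. By Lemma~\ref{lem:balls}, $q$ is then not interior to $F_w(t)$. If moreover $\neg\sP_S(v,w)$, then $\rho_t(v,w)<3$ and $q\notin F_w(t)$.

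\smallskip\noindent\emph{Required contacts.} The two regions contain the balls of radius $3$ centered at $c_{vw}(t)$ and $c_{wv}(t)$ respectively. If $\sC_S(v,w)$, then $\sC_T(v,w)$, so $D_t(v,w)\leq6$ and these balls meet. If $\sO_S(v,w)$, then $D_t(v,w)<6$ and their interiors meet.

\smallskip\noindent\emph{Forbidden contacts.} Suppose $\neg\sO_S(v,w)$, so that also $\neg\sO_T(v,w)$. By~\eqref{eq:r2}, no $x$ satisfies both $\sP_T(x,v)$ and $\sP_T(x,w)$. Now a ball of $F_u(t)$ that is centered on an arm $(x,y)$, or carried by $p_{xyz}$, has $\sP_T(x,u)$. So a ball of $F_v(t)$ and a ball of $F_w(t)$ are neither centered on the same arm nor carried by the same point. Their centers are thus at distance at least $5$, and the balls are disjoint if one of them is carried. Main balls on different axes are disjoint too. There remain two main balls centered at $c_{xy}(t)$ and $c_{yx}(t)$. Lemma~\ref{lem:radii}, applied to $T$ and to $S$, gives
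\[
\rho_t(x,v)+\rho_t(y,w)\leq D_t(x,y),
\]
with strict inequality if $\neg\sC_S(v,w)$. By Lemma~\ref{lem:balls}, $F_v(t)$ and $F_w(t)$ have disjoint interiors, and they are disjoint if $\neg\sC_S(v,w)$. \qed
\end{proof}

\begin{theorem}\label{thm:complete}
For every $n\geq2$ and every length of sequences, $\Td$ and $\Tn$ are correct and complete for $\Reg_n$.
\end{theorem}

\begin{proof}
We recall the argument for correctness~\cite{davis2001}. The conditions $F\subseteq G$, $F\cap G\neq\varnothing$, $F\cap G^*\neq\varnothing$ and $F\subseteq G^*$ are preserved under limits in $\Reg_n$. They express $\rP$, $\rC$, the negation of $\ntpp$ and the negation of $\rO$. By~\eqref{eq:dom}, a basic relation holding throughout an open interval is dominated by the relation holding at either end. This is what the projection conditions require.

Let $(S_1,\dots,S_m)$ be an algebraically closed scenario of $\Td$, and put $S_{m+1}=S_m$. On the first half of $[t_i,t_{i+1}]$, follow the motion given by Proposition~\ref{prop:path} for $S_{2i+1}\vdash S_{2i+2}$. On the second half, follow backwards the motion for $S_{2i+3}\vdash S_{2i+2}$. Consecutive motions meet at a standard solution, so together they form a solution.

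For $\Tn$, let $T$ and $T'$ be consecutive slices of an algebraically closed scenario. Let $S^{xy}$ be whichever of $T^{xy}$ and $T'^{xy}$ is dominated by the other. Then $T\vdash S$ and $T'\vdash S$, and~\eqref{eq:dom} gives
\[
\sP_S=\sP_T\cap\sP_{T'},\quad \sC_S=\sC_T\cap\sC_{T'},\quad \sI_S=\sI_T\cup\sI_{T'},\quad \sO_S=\sO_T\cup\sO_{T'}.
\]
Each rule in~\eqref{eq:r1} and~\eqref{eq:r2} passes from $T$ and $T'$ to $S$, so $S$ is coherent. As above, we can go from the standard solution of $T$ to that of $T'$ while satisfying $S$ on the open interval in between. This creates no intermediary relation. \qed
\end{proof}

The bound on the dimension cannot be lowered.

\begin{proposition}
For $\Reg_1$, neither $\Td$ nor $\Tn$ is complete when $m\geq6$.
\end{proposition}

\begin{proof}
Give $(x,y)$ and $(z,w)$ the constant relation $\dc$. Give $(x,z)$ and $(y,w)$ the relation $(\eq,\po,\ec,\dc,\dots,\dc)$. Give $(x,w)$ and $(y,z)$ the relation $(\dc,\dc,\ec,\po,\eq,\dots,\eq)$. This scenario is algebraically closed in both formalisms. In a solution, $(\min x-\min y)(\min z-\min w)$ would be continuous and never zero. But it would be positive at index $1$ and negative at index $5$. \qed
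\end{proof}

In the rest of the paper, the length $m$ is fixed and the formalism is assumed to be correct and complete. All proofs are therefore about weak satisfiability.

\section{Study of $\Tn$ Subalgebras}\label{sec:neighbor}

We first encode propositional satisfiability by two preorders. This encoding will serve for both formalisms.

Let $\Phi$ be a conjunction of clauses, each having three literals on three distinct variables. Deciding the satisfiability of such formulas is $\NP$-complete. A \emph{conflict} is a pair $(o,o')$ formed by a positive occurrence $o$ and a negative occurrence $o'$ of the same variable. Thus $\Phi$ is satisfiable if and only if some set of occurrences without conflict meets every clause.

Let $V$ contain two elements $a_o,b_o$ for each occurrence $o$. We define sets of arcs $A_1,A_2$ and sets of pairs $Y_1,Y_2$ on $V$ as follows:
\begin{itemize}
\item for each occurrence $o$, put $(a_o,b_o)$ in $A_1$ and $(b_o,a_o)$ in $A_2$;
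\item for each clause $(o_1,o_2,o_3)$, put $(a_{o_1},b_{o_2})$ and $(a_{o_2},b_{o_3})$ in $A_1$, and $\{b_{o_1},a_{o_3}\}$ in $Y_1$;
\item for each conflict $(o,o')$, put $(b_o,a_{o'})$ in $A_2$, and $\{a_o,b_{o'}\}$ in $Y_2$.
\end{itemize}
A preorder \emph{collapses} $o$ if it makes $a_o$ and $b_o$ equivalent. A pair of preorders $(\leq_1,\leq_2)$ on $V$ is \emph{admissible} if each $\leq_k$ contains $A_k$ and leaves the pairs of $Y_k$ incomparable, and if each occurrence is collapsed by at least one of the two preorders.

\begin{lemma}\label{lem:preorders}
If an admissible pair exists, then $\Phi$ is satisfiable. Conversely, let $X$ be a set without conflict that contains exactly one occurrence of each clause. Then the preorders $\leq_1^X$ and $\leq_2^X$ generated respectively by
\[
A_1\cup\{(b_o,a_o)\mid o\notin X\}\qquad\text{and}\qquad A_2\cup\{(a_o,b_o)\mid o\in X\}
\]
form an admissible pair.
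\end{lemma}

\begin{proof}
Take an admissible pair. If $\leq_1$ collapsed the three occurrences of a clause, we would have $b_{o_1}\leq_1a_{o_3}$. If $\leq_2$ collapsed both occurrences of a conflict, we would have $a_o\leq_2b_{o'}$. So the occurrences collapsed by $\leq_2$ meet every clause and contain no conflict.

For the converse, only incomparability needs checking. In the first generating graph, no arc goes back to an earlier occurrence of a clause, so there is no path from $a_{o_3}$ to $b_{o_1}$. A path from $b_{o_1}$ to $a_{o_3}$ would have to leave each of $b_{o_1},b_{o_2},b_{o_3}$, but no arc leaves $b_o$ when $o\in X$. In the second graph, no arc goes from a negative occurrence to a positive one, so there is no path from $b_{o'}$ to $a_o$. A path from $a_o$ to $b_{o'}$ would have to leave $a_o$ and enter $b_{o'}$, which requires $o,o'\in X$. \qed
\end{proof}

The relation $\rP$ need not belong to the slices of a subalgebra, so we obtain it from continuity. For each $k\in\{1,2\}$ and each arc $e=(u,v)\in A_k$, add two variables $e^-$ and $e^+$, called \emph{$k$-copies} of $u$ and $v$. Given two indices $i_1$ and $i_2$, the \emph{common constraints} are, for $k\in\{1,2\}$ and at index $i_k$:
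\[
\rel{e^-}{\eq}{u}\ \text{ and }\ \rel{e^+}{\eq}{v}\quad\text{for }e=(u,v)\in A_k,\qquad\quad \rel u{\po}v\quad\text{for }\{u,v\}\in Y_k .
\]

In the scenarios that we build for these constraints, any two variables overlap, so~\eqref{eq:r2} is trivial. Such a scenario is given by a preorder $\sP$ and a set $\sI$ of strict pairs of $\sP$. It is coherent if $\sP;\sI\subseteq\sI$ and $\sI;\sP\subseteq\sI$.

\begin{theorem}\label{thm:neighbor}
Let $m\geq2$, and suppose that $\Tn$ is correct and complete, as it is for $\Reg_n$ with $n\geq2$. Then satisfiability is $\NP$-complete over every subalgebra of $\Tn$. This holds already for networks in which every component of every relation is basic or universal.
\end{theorem}

\begin{proof}
Take the common constraints with $i_1=1$ and $i_2=2$. For each $e\in A_k$, add $\rel{e^-}{\ntpp}{e^+}$ at index $3-k$.

Suppose that this network contains an algebraically closed scenario, with first slices $T_1$ and $T_2$. The neighbors of $\ntpp$ are included in $\rP$, so $A_k\subseteq\sP_{T_k}$. In particular $T_1^{a_ob_o}\subseteq\rP$ and $T_2^{a_ob_o}\subseteq\overline\rP$. No basic relation of $\pp$ is a neighbor of a basic relation of $\overline\pp$, so one of these two relations is $\eq$. The restrictions of $\sP_{T_1}$ and $\sP_{T_2}$ to $V$ are thus admissible, and $\Phi$ is satisfiable.

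Conversely, let $\Phi$ be satisfiable and take $X$ as in Lemma~\ref{lem:preorders}. The preorder of $T_k$ is $\leq_k^X$ on $V$, and each $k$-copy is equivalent to its original. For each $e\in A_{3-k}$, the variable $e^-$ is strictly below $e^+$, and these two are incomparable with all other variables. Let $\sI_{T_k}=\{(e^-,e^+)\mid e\in A_{3-k}\}$. The scenarios $T_1$ and $T_2$ are coherent and satisfy the constraints.

A pair $(e^-,e^+)$ has $\ntpp$ in one scenario and $\tpp$ or $\eq$ in the other, and these relations are neighbors. Every other pair of variables takes both its relations among $\po$, $\tpp$, $\tppi$, $\eq$. Since $\po$ and $\eq$ are neighbors of all four, it suffices to show that one of them occurs. If the pair contains a $k$-copy, it has $\po$ in $T_{3-k}$. If it lies in $V$ and has $\po$ in neither scenario, its elements come from the same clause and from the same propositional variable. It is then some $\{a_o,b_o\}$, and it has $\eq$ in one scenario. Hence $(T_1,T_2,\dots,T_2)$ is algebraically closed.

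By Lemma~\ref{lem:cartesian}, the network is over every subalgebra. \qed
\end{proof}

\section{Topological Sequences on a Partition of Time}\label{sec:partition}

Proposition~\ref{prop:cs} allows every tractable subalgebra of $\RCC$ on the intervals. What remains is to decide whether an instant may carry a gapped relation. We show that it may when there is a single instant, at the price of a restriction on the interval, and that in all other cases the problem is hard.

\subsection{Tractability Results}

\begin{definition}
A relation of $\RCA$ is \emph{pure} if it is included in $\dr$, in $\rP$ or in $\overline\rP$. The set $\DD$ consists of the $145$ relations that are pure or contain $\po$.
\end{definition}

\begin{lemma}\label{lem:D8}
\begin{enumerate}
\item $\CH\times\DD$ is a subalgebra.
\item Let $r\in\PH$ with $\po\nsubseteq r$. If $r'\subseteq r$ is not pure, then $r'$ meets both $\dr$ and $\rP\cup\overline\rP$.
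\end{enumerate}
\end{lemma}

\begin{proof}
1. The set $\DD$ contains the basic relations and is closed under intersection and converse. Let $r,r'\in\DD\setminus\{\varnothing,\eq\}$. By the composition table, $r\circ r'$ contains $\po$, unless $(r,r')$ is componentwise included in $(\rP,\rP)$, $(\overline\rP,\overline\rP)$, $(\rP,\dr)$ or $(\dr,\overline\rP)$. In these four cases $r\circ r'$ is pure.

2. The relation $r$ does not meet both $\pp$ and $\overline\pp$. So it is included in $\dr\cup\rP$ or in $\dr\cup\overline\rP$. \qed
\end{proof}

This subalgebra is not closed under projection, which refines $(\dc\cup\ntpp,\B)$ to $(\dc\cup\ntpp,\dc\cup\ntpp)$. The method of~\cite{cs2020} requires such closure. We avoid it by building a scenario from the algebraic closure and checking this scenario against the original network only. On $\CH$, our choice at the instant is the refinement of Renz~\cite{renz1999}.

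\begin{proposition}\label{prop:new}
For $m=2$, the subalgebra $\CH\times\DD$ of $\Td$ is algebraically tractable.
\end{proposition}

\begin{proof}
Let $N$ be a network over $\CH\times\DD$ whose algebraic closure $M$ has no empty relation. If $r\neq\varnothing$ is pure, let $g(r)$ be the first relation included in $r$ in the list
\[
\dc,\ \ec,\ \ntpp,\ \ntppi,\ \tpp,\ \tppi,\ \eq .
\]
If $r$ is not pure, let $g(r)=\po$. We define two classical scenarios by
\[
T^{xy}=\begin{cases}\dc&\text{if }\dc\subseteq M_1^{xy},\\ g(M_1^{xy})&\text{otherwise,}\end{cases}
\qquad\qquad U^{xy}=g(M_2^{xy}).
\]
These definitions give
\begin{align}
T^{xy}\subseteq\alpha&\iff M_1^{xy}\subseteq\alpha &&\text{for }\alpha\in\{\rC,\ec,\rP,\tp\},\label{eq:T}\\
U^{xy}\subseteq\alpha&\iff M_2^{xy}\subseteq\alpha &&\text{for }\alpha\in\{\dr,\ec,\rP,\tp\}.\label{eq:U}
\end{align}

\noindent\emph{The scenarios $T$ and $U$ are coherent.} The following implications hold for regions:
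\[
\begin{array}{ll}
\text{(a)}\ &\rel x\rP y\wedge\rel y\rP z\implies\rel x\rP z,\\
\text{(b)}&\rel x\rP y\wedge\rel y\rP z\wedge\rel x\tp z\implies\rel x\tp y\wedge\rel y\tp z,\\
\text{(c)}&\rel x\rC y\wedge\rel y\rP z\implies\rel x\rC z,\\
\text{(d)}&\rel x\rC y\wedge\rel y\rP z\wedge\rel x\ec z\implies\rel x\ec y\wedge\rel y\tp z,\\
\text{(e)}&\rel y\rP z\wedge\rel x\dr z\implies\rel x\dr y,\\
\text{(f)}&\rel x\ec y\wedge\rel y\rP z\wedge\rel x\dr z\implies\rel x\ec z\wedge\rel y\tp z.
\end{array}
\]
In any scenario, (a) and (b) imply~\eqref{eq:r1}. Moreover, (c) and (d) imply~\eqref{eq:r2}, and so do (e) and (f).

Suppose that three distinct variables satisfy in $T$ the premises of one of (a)--(d). By~\eqref{eq:T}, the corresponding relations of $M_1$ are included in these premises. As $M_1$ is algebraically closed, each basic relation on one side of this triangle of $M_1$ extends to a satisfiable triangle of basic relations within $M_1$. That triangle satisfies the premises, hence the conclusion. So the relations of $M_1$ are included in those of the conclusion, and $T$ satisfies the conclusion by~\eqref{eq:T}. Thus $T$ is coherent. The same argument, with (a), (b), (e), (f) and~\eqref{eq:U}, applies to $U$.

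\smallskip\noindent\emph{The scenario of the interval.} We have $M_1^{xy}\subseteq\up M_2^{xy}$, $\up\rP=\rP$ and $\up\dr=\dr$. Hence $\sP_U\subseteq\sP_T$ and $\sO_T\subseteq\sO_U$. Let $S^{xy}=T^{xy}$ if $T^{xy}$ is $\dc$, $\ntpp$ or $\ntppi$, and let $S^{xy}=U^{xy}$ otherwise. By the two inclusions,
\[
\sP_S=\sP_U\cup\sI_T,\quad \sI_S=\sI_U\cup\sI_T,\quad \sO_S=\sO_U\cap\sC_T,\quad \sC_S=\sC_U\cap\sC_T ,
\]
and $T\vdash S$ follows from~\eqref{eq:dom}.

Consider a rule of~\eqref{eq:r1} for $S$. Both premises are in $\sP_T$. If one of them is in $\sI_T$, the conclusion is in $\sI_T\subseteq\sI_S$. Otherwise the rule follows from the same rule for $U$. Consider now a rule of~\eqref{eq:r2}. If its second premise is in $\sI_T$, the conclusion is in $\sC_T;\sI_T\subseteq\sO_T\subseteq\sO_S$. Otherwise the rule follows from the same rule for $U$ and from $\sC_T;\sP_T\subseteq\sC_T$. So $(T,S)$ is an algebraically closed scenario.

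\smallskip\noindent\emph{This scenario refines $N$.} If $T^{xy}\neq\po$, then $T^{xy}\subseteq M_1^{xy}$. If $T^{xy}=\po$, then $M_1^{xy}$ is not pure and does not contain $\dc$. Suppose that $\po\nsubseteq N_1^{xy}$. By Lemma~\ref{lem:D8}, $M_1^{xy}$ contains $\ec$ and meets $\rP\cup\overline\rP$, which contradicts $N_1^{xy}\in\CH$. So $T\subseteq N_1$.

Each of $\dc$, $\ntpp$, $\ntppi$ dominates only itself. If $T^{xy}$ is one of them, then $T^{xy}\subseteq\up M_2^{xy}$ gives $S^{xy}\subseteq M_2^{xy}$. Otherwise $S^{xy}=g(M_2^{xy})$. If $M_2^{xy}$ is pure, it contains $S^{xy}$. If it is not pure, then neither is $N_2^{xy}\in\DD$, which therefore contains $\po=S^{xy}$. So $S\subseteq N_2$. \qed
\end{proof}

\subsection{Intractability Results}

We first show that, with a single instant, the projection of a relation of the interval can be imposed at the instant without side effect.

\begin{lemma}\label{lem:simulate}
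Let $m=2$ and let $\cS$ be a subalgebra of $\Td$. The satisfiability of classical networks over $\Gamma=\cS_1\cup\{\up s\mid s\in\cS_2\}$ reduces in polynomial time to satisfiability over $\cS$.
\end{lemma}

\begin{proof}
Put each constraint from $\cS_1$ at index $1$. For each other constraint $\rel x{(\up s)}y$, with $s\in\cS_2$, introduce a \emph{special pair} of new variables $x',y'$. Require $\rel{x'}\eq x$ and $\rel{y'}\eq y$ at index $1$, and $\rel{x'}s{y'}$ at index $2$. The first slice of any algebraically closed scenario of the new network satisfies the classical network.

Conversely, let $T$ be a coherent scenario of the classical network. Extend it by making each new variable equal to its original. On a special pair, choose a basic relation $S^{x'y'}\subseteq s$ dominated by $T^{xy}$. On every other pair of distinct variables, let
\[
S^{uv}=\begin{cases}\dc&\text{if }T^{uv}\subseteq\dr,\\ T^{uv}&\text{if }T^{uv}\in\{\ntpp,\ntppi\},\\ \po&\text{otherwise.}\end{cases}
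\]
Then $T\vdash S$. On these other pairs, $\sP_S$ implies $\sI_T$, and $\sC_S$ implies $\sO_T$.

Let $u,v,w$ be distinct. The special pairs are disjoint, so one of $\{u,v\}$ and $\{v,w\}$ is not special. By~\eqref{eq:dom} and the coherence of $T$, the premises $\sP_S(u,v)$ and $\sP_S(v,w)$ therefore imply $\sI_T(u,w)$, hence $\sI_S(u,w)$. Likewise, $\sC_S(u,v)$ and $\sP_S(v,w)$ imply $\sO_T(u,w)$, hence $\sO_S(u,w)$. This proves~\eqref{eq:r1} and~\eqref{eq:r2} for $S$. So $(T,S)$ is an algebraically closed scenario of the new network. \qed
\end{proof}

With two instants, one gapped relation is enough for hardness. It forces a strict inclusion to be non-tangential, and such an inclusion persists until the other instant.

\begin{proposition}\label{prop:gapped}
Let $m\geq4$ and let $\cS$ be a subalgebra of $\Td$. If $\cS_i$ contains a gapped relation $r$ for some odd $i$, then satisfiability over $\cS$ is $\NP$-hard.
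\end{proposition}

\begin{proof}
Let $i_1=i$. Since $m\geq4$, there is an index $i_2\in\{i-2,i+2\}$. Let $j$ be the even index between $i_1$ and $i_2$. Given $\Phi$, take the common constraints of Section~\ref{sec:neighbor}. Add $\rel{e^-}\ntpp{e^+}$ at index $j$ for each $e\in A_1\cup A_2$, and $\rel{a_o}r{b_o}$ at index $i_1$ for each occurrence $o$.

Suppose that this network contains an algebraically closed scenario, with slices $T_1$, $S$, $T_2$ at the indices $i_1$, $j$, $i_2$. Since $\up\ntpp=\rP$, we have $A_k\subseteq\sP_{T_k}$. As $r$ is gapped, $T_1^{a_ob_o}$ is $\eq$ or $\ntpp$. In the second case,
\[
(a_o,b_o)\in\sI_{T_1}\subseteq\sI_S\subseteq\sP_S\subseteq\sP_{T_2},
\]
and $(b_o,a_o)\in A_2$ gives $T_2^{a_ob_o}=\eq$. So the restrictions of $\sP_{T_1}$ and $\sP_{T_2}$ to $V$ are admissible, and $\Phi$ is satisfiable.

Conversely, let $\Phi$ be satisfiable and take $X$ as in Lemma~\ref{lem:preorders}. We define three scenarios in which any two variables overlap.

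The preorder of $T_1$ is $\leq_1^X$ on $V$, and each $1$-copy is equivalent to its original. The $2$-copies form one further equivalence class, incomparable with the others. Write $[u]$ for the class of $u$ in this preorder, and let
\[
\sI_{T_1}=\bigcup_{o\in X}[a_o]\times[b_o].
\]
For $o\in X$, no generating arc enters $a_o$ or leaves $b_o$. So $[a_o]$ is a minimal class, $[b_o]$ is a maximal class strictly above it, and $T_1$ is coherent. Moreover, $[a_o]$ consists of $a_o$ and its $1$-copies, which all have the form $e^-$. Likewise, $[b_o]$ consists of $b_o$ and its $1$-copies, which all have the form $e^+$.

The preorder of $T_2$ is $\leq_2^X$ on $V$, and each $2$-copy is equivalent to its original. For each $o\in X$, all the $1$-copies coming from the clause of $o$ are made equivalent to $a_o$, and hence to $b_o$. We let $\sI_{T_2}=\varnothing$, so $T_2$ is coherent.

Finally, let $\sI_S=\sI_{T_1}\cup\{(e^-,e^+)\mid e\in A_1\cup A_2\}$, and let $\sP_S$ be the reflexive closure of $\sI_S$. Each pair of $\sI_S$ goes from a variable of the form $a_o$ or $e^-$ to a variable of the form $b_o$ or $e^+$. No two such pairs compose, so $S$ is coherent.

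We check~\eqref{eq:dom}. Only the inclusions $\sI_S\subseteq\sP_{T_k}$ are not immediate. A pair of $\sI_{T_1}$ is in $\sP_{T_1}$, and its two elements are equivalent in $T_2$. For $e\in A_k$, the pair $(e^-,e^+)$ is in $\sP_{T_k}$, and its two elements are equivalent in $T_{3-k}$. So $T_1\vdash S$ and $T_2\vdash S$.

The common constraints hold by Lemma~\ref{lem:preorders}, and the constraints at index $j$ hold by definition of $S$. The relation $T_1^{a_ob_o}$ is $\ntpp$ if $o\in X$ and $\eq$ otherwise, so it is included in $r$. Put $S$ at index $j$, and put $T_k$ at all the indices that are on the same side of $j$ as $i_k$. This is an algebraically closed scenario of the network. \qed
\end{proof}

\subsection{Classification}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $m=2l\geq2$. Interpret $\Td$ in $\Reg_n$ with $n\geq2$, or in any topological region space for which it is correct and complete. A subalgebra $\cS$ is algebraically tractable in each of the following cases:
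\begin{enumerate}
\item $\cS\subseteq\HH\times\mathcal X_1\times\dots\times\HH\times\mathcal X_l$ for some $\mathcal X_1,\dots,\mathcal X_l\in\{\HH,\QH,\CH\}$;
\item $m=2$ and $\cS\subseteq\CH\times\DD$.
\end{enumerate}
In every other case, satisfiability over $\cS$ is $\NP$-complete.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:complete}, the formalism is correct and complete for all the spaces considered. So satisfiability is in $\NP$, and the two tractable cases follow from Propositions~\ref{prop:cs} and~\ref{prop:new}. Suppose that neither case applies.

Assume first that some slice $\cS_i$ is included in none of $\HH$, $\QH$, $\CH$. Put a classical network over $\cS_i$ at index $i$, and leave the other indices unconstrained. Since regions may stay still, the result is satisfiable exactly when the classical network is. Hardness follows from Proposition~\ref{prop:renz}.

We may now assume that each slice is included in one of $\HH$, $\QH$, $\CH$, and hence in $\PH$. As the first case does not apply, some odd slice is not included in $\HH$. Being closed under converse, it contains a gapped relation. If $m\geq4$, Proposition~\ref{prop:gapped} gives hardness.

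Finally, let $m=2$ and let $\Gamma$ be as in Lemma~\ref{lem:simulate}. It contains a gapped relation, so $\Gamma\nsubseteq\HH$. It contains $\up\ntpp=\rP$, so $\Gamma\nsubseteq\QH$. We claim that $\Gamma\nsubseteq\CH$. This is clear if $\cS_1\nsubseteq\CH$. Otherwise, as the second case does not apply, there is some $s\in\cS_2\setminus\DD$. This relation does not contain $\po$, and by Lemma~\ref{lem:D8} it meets both $\dr$ and $\rP\cup\overline\rP$. So $\up s$ contains $\ec\cup\eq$ but not $\po$, whence $\up s\notin\CH$. Hardness follows from Proposition~\ref{prop:renz} and Lemma~\ref{lem:simulate}. \qed
\end{proof}

The products in the theorem are pairwise incomparable subalgebras. This gives the following count.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, and unless $\mathrm P=\NP$, the formalism $\Td$ has exactly four maximal tractable subalgebras if $l=1$, and exactly $3^l$ if $l\geq2$.
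\end{corollary}

\section{Conclusion}

For compact regions in dimension at least two, evolving continuously for the dual-Hausdorff distance, a topological sequence is satisfiable exactly when it contains an algebraically closed scenario. All the tractability results of~\cite{cs2020} therefore hold for these regions without further hypothesis. The proof is constructive: it turns a qualitative plan into an explicit motion of finite unions of balls.

We have also determined the complexity of every subalgebra. At two or more neighboring instants, all subalgebras are $\NP$-complete. On a partition of time, the algebraic closure already decides every subalgebra that is not $\NP$-complete.

The classification does not cover subclasses that omit some basic relations. Nor does it cover sets of relations that are not closed under the operators, since such sets need not be products of their slices. Our motions change the sizes of the regions, so the completeness of the constant-size formalism of~\cite{cs2026} is not settled here either.

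\end{document}
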